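# Hitting Times of Distinct Threshold Exceedances and Comparison of Markov Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary irreducible Markov chain samples a finite network, and nodes whose degree exceeds a threshold are called large. The chain revisits nodes, so the time $T_k$ needed to find $k$ distinct large nodes differs from the time of the $k$th exceedance. We determine $ET_k$ up to universal constant factors for every reversible chain, every set of large nodes and every $k$, without mixing assumptions. The answer is a variational formula built from exceedances of the Gaussian free field and from a capacity of the Green matrix with inflated diagonal. The sum of $ET_k$ and the relaxation time is given, again up to constant factors, by a single personalised PageRank matrix. We also prove an ordering of Peskun type. If a chain, reversible or not, has the same stationary distribution as a reversible chain and a larger Dirichlet form, then its $ET_k$ is at most a universal constant times that of the reversible chain. This constant cannot be $1$.

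**Keywords:** $k$th hitting time; exceedance over threshold; partial cover time; Dirichlet form; Gaussian free field; Peskun ordering; network sampling.

## 1 Introduction

Let $\{Z_n\}_{n\ge0}$ be a stationary irreducible Markov chain on the finite node set $V$ of a network, $|V|\ge2$, with transition matrix $P$ and stationary distribution $\pi$. Let $X_n$ be the degree of $Z_n$, and let $B$ be the set of *large* nodes, whose degree exceeds a threshold $u$. For $1\le k\le|B|$ we study the $k$th hitting time
$$T_k=\min\{n\ge0:\ |\{Z_0,\dots,Z_n\}\cap B|\ge k\}.$$
Degrees play no role in the proofs, so $B$ may be any non-empty subset of $V$.

The first hitting time is governed by the extremal index $\theta$. For a small exceedance probability $\rho=\pi(B)$, and under mixing and moment conditions, $T_1$ is nearly geometric with mean $1/(\theta\rho)$; see Roberts et al. (2006) and Markovich (2017). Markovich (2015, 2017) proposes to rank random walks, Metropolis–Hastings chains and PageRank by this mean.

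Applications often require a list of large nodes. Markovich (2017) observes that $k$ exceedances need not give $k$ different nodes, because the walk can return, and leaves this problem aside. Avrachenkov et al. (2012) treat such lists for a walk with jumps through an approximation by independent samples. Two questions arise. What determines $ET_k$? Which relation between two samplers ensures that one keeps up with the other for all thresholds and all $k$?

Making the steps at the times of a Poisson process of rate one does not change $ET_k$, so we work in continuous time. A *sampler* is an irreducible chain $\{Y_t\}_{t\ge0}$ on $V$ with jump rates $q(x,y)$; a transition matrix corresponds to $q=P$. It starts from its stationary distribution $\pi$ unless a subscript indicates otherwise. Its Dirichlet form is
$$\mathcal E(g)=\tfrac12\sum_{x,y}\pi(x)q(x,y)(g(x)-g(y))^2 .$$
Primes mark quantities belonging to a second sampler $Y'$. We say that $Y$ *dominates* $Y'$ if $Y'$ is reversible, $\pi=\pi'$ and $\mathcal E(g)\ge\mathcal E'(g)$ for all $g$. A reversible sampler dominates itself. The symbol $\asymp$ means equality up to universal positive factors, which depend on neither the network, the sampler, $B$ nor $k$.

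The two extreme cases are understood. For reversible samplers, $ET_1$ is given by a Dirichlet principle and decreases when $\mathcal E$ increases (Aldous and Fill, 2002, Chapter 3). This parallels the ordering of variances in Peskun (1973). Non-reversible versions are due to Gaudillière and Landim (2014) and Huang and Mao (2018). For $B=V$ and $k=|V|$ one obtains the cover time. Ding et al. (2012) determined it for reversible chains, up to universal factors, through the maximum of the Gaussian free field.

For intermediate $k$ there are general bounds on the growth of the range (Barnes and Feige, 1996; Benjamini and Salez, 2026) and results for particular classes of searches (Chupeau et al., 2015). We know of no earlier matching bounds or comparison theorem valid for all reversible chains and all $k$.

We obtain both. There are two obstacles. First, $ET_{k+1}/ET_k$ can be arbitrarily large, so no rounding of $k$ is allowed. Second, $k$ nodes may be found long before the sampler mixes or returns to its starting point, so the excursions from one node do not describe $T_k$. We overcome the first obstacle for a sampler with restarts, defined next, and then remove the restarts by a localisation argument.

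**Definition 1.** Let $\nu$ be a non-zero measure on $V$ with total mass $|\nu|$. A *$\nu$-tour* is a trajectory of the sampler that starts from $\nu/|\nu|$ and is stopped at rate $\nu(x)/\pi(x)$ while at $x$. Independent tours are released at the points of a Poisson process of rate $|\nu|$, whose time parameter is called the *clock*. Let $S_k(\nu)$ be the first clock time at which the released tours have together visited $k$ distinct nodes of $B$.

Equivalently, add a state $\partial$, with rate $\nu(x)$ from $\partial$ to $x$ and rate $\nu(x)/\pi(x)$ from $x$ to $\partial$. With $\pi(\partial)=1$, the measure $\pi$ is stationary for this *extended chain*. Its excursions from $\partial$ are the tours, and the time spent at $\partial$ is the clock. Hermon and Sousi (2021) used this construction, with $\nu$ proportional to $\pi$, for covering by independent walks.

The *local time* $\ell_x$ is the time spent at $x$ divided by $\pi(x)$. By stationarity of the extended chain,
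$$E(\text{local time of one tour at }x)=1/|\nu|,\qquad x\in V.\tag{1}$$
Put $\mathcal E_\nu(g)=\mathcal E(g)+\sum_x\nu(x)g(x)^2$. For a reversible sampler, the *Green matrix* $G$ is the inverse of the symmetric matrix of $\mathcal E_\nu$. The *Gaussian free field* $\varphi$ is the centred Gaussian vector with covariance $G$, and $\varphi_\partial=0$. We use two known results.

**Theorem 1.** (i) (Lupu, 2016; Zhai, 2018, Theorem 3.1.) *For a reversible sampler, let $\ell^\sigma_x$ be the total local time at $x$ of the tours released by clock time $\sigma$. Then $(\sqrt{2\ell_x^\sigma})_{x\in V}$ is stochastically dominated by $(\max\{\varphi_x+\sqrt{2\sigma},0\})_{x\in V}$.*

(ii) (Talagrand, 2005, Section 2.1.) *Let $(\chi_x)$ be a finite centred Gaussian family. Let $(\xi_x)$ satisfy $P\{|\xi_x-\xi_y|\ge v\}\le2\exp(-v^2/E(\chi_x-\chi_y)^2)$ for all $x\ne y$ and $v>0$. Then $E\max_{x,y}|\xi_x-\xi_y|\le L\,E\max_x\chi_x$, where $L$ is a universal constant.*

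Section 2 determines $ES_k(\nu)$. Section 3 contains the main results, which concern the stationary sampler. Section 4 gives examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Expectation of the $k$th hitting time with restarts

Fix $\nu$ and a reversible sampler. A node $y$ is first visited at an exponential clock time with mean $G(y,y)$. For $s>0$ we therefore split $B$ into
$$F_s=\{y\in B:G(y,y)\le s\},\qquad H_s=B\setminus F_s .$$
The number of nodes missed in $F_s$ is described by a quantile of the number of Gaussian exceedances,
$$m(s)=\min\Big\{m\in\{0,1,\dots\}:\ P\big\{\#\{y\in F_s:\varphi_y>\sqrt s\}>m\big\}\le\tfrac1{10}\Big\}.\tag{2}$$
To describe the number found in $H_s$, let $G_S$ be the restriction of $G$ to $S\times S$. For integers $j\ge1$ put
$$\mathrm{cap}_j(S)=\mathbf 1^{\mathsf T}\big(G_S+(j-1)\,\mathrm{diag}\,G_S\big)^{-1}\mathbf 1,\qquad \mathrm{cap}_j(\emptyset)=0 .$$
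This is the usual formula for capacity after the diagonal of $G_S$ has been multiplied by $j$. Define
$$h(s)=\max\{j\ge1:\ s\,\mathrm{cap}_j(H_s)\ge2\},\qquad\max\emptyset=0,\tag{3}$$
$$\Theta_k(\nu)=\inf\{s>0:\ |F_s|-m(s)+h(s)\ge k\}.\tag{4}$$
Both are finite, since $\mathrm{cap}_j(S)\to0$ as $j\to\infty$, and $F_s=B$, $m(s)=0$ for large $s$. The number $\Theta_k(\nu)$ depends only on $k$ and $G_B$.

**Theorem 2.** *There is a universal constant $C_1$ such that the following hold for all $\nu$, $B$ and $k$.*

(i) *If the sampler is reversible, then $ES_k(\nu)\ge\Theta_k(\nu)/4000$.*

(ii) *If $Y$ dominates $Y'$, then $ES_k(\nu)\le C_1\Theta'_k(\nu)$.*

*In particular, $ES_k(\nu)\asymp\Theta_k(\nu)$ for every reversible sampler.*

The proof rests on two lemmas. For any sampler, let $\mathrm{cap}(A)=|\nu|\,P\{\text{a tour visits }A\}$ be the clock rate at which $A$ is hit. A *$p$-thinning* of a set keeps each element independently with probability $p$.

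**Lemma 3.** (i) *If $Y$ dominates $Y'$, then $\mathrm{cap}(A)\ge\mathrm{cap}'(A)$ for all $A\subset V$.*

(ii) *For a reversible sampler, $\mathrm{cap}=\mathrm{cap}_1$, and a $1/j$-thinning $A$ of $S$ satisfies*
$$\mathrm{cap}_j(S)\le E\,\mathrm{cap}(A)\le2\,\mathrm{cap}_j(S).$$

**Lemma 4.** *If $Y$ dominates $Y'$, then for all $A\subset V$ and $\sigma>0$,*
$$P\{\text{the tours of }Y\text{ released by clock time }\sigma\text{ miss some node of }A\}\le\frac{2L}{\sqrt\sigma}\,E\max_{x\in A\cup\{\partial\}}\varphi'_x .$$

Lemma 3(i) is the capacity comparison of Gaudillière and Landim (2014). Lemma 4 combines the local time estimate of Kahn et al. (2000) with chaining, in the manner of Barlow et al. (2011). We include their proofs.

**Remark 1.** Suppose $G_S$ is block diagonal with blocks of size $n_0$, diagonal entries $g$ and off-diagonal entries $r$ within blocks. Then $1/\mathrm{cap}_j(S)=((n_0-1)r+jg)/|S|$. The first term is the cost of reaching a cluster, and the second is the cost of collecting $j$ distinct nodes.

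## 3 Expectation of the $k$th hitting time of a stationary sampler

Consider a reversible sampler. We call a non-zero function $f:V\to[0,1]$ *slow at scale $t$* if
$$\pi(f)\,\Theta_k(f\pi/t)\ge16000\,t,\qquad\text{where }\pi(f)=\sum_x\pi(x)f(x).\tag{5}$$
By Theorem 2, several $(f\pi/t)$-tours are then needed on average to find $k$ large nodes. The largest stationary mass that can be packed with slow functions is
$$W_k(t)=\sup\Big\{\sum_ia_i\pi(f_i):\ a_i\ge0,\ \ \sum_ia_if_i\le1,\ \ f_i\text{ slow at scale }t\Big\}.\tag{6}$$
The families are finite, and the empty family is allowed. For given $B$ and $k$, this quantity is defined from $\pi$ and $\mathcal E$ alone.

**Theorem 5.** *For every reversible sampler, every $B$ and every $1\le k\le|B|$,*
$$ET_k\asymp\sum_{i\in\mathbb Z}2^i\,W_k(2^i).$$

**Theorem 6.** *There is a universal constant $C$ such that, whenever $Y$ dominates $Y'$,*
$$ET_k\le C\,ET'_k\qquad\text{for all }B\text{ and all }1\le k\le|B|.\tag{7}$$
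*More generally, let $Y$ be any sampler and $Y'$ a reversible sampler on $V$, with $\pi\le a\pi'$ and $\mathcal E'\le b\,\mathcal E$. Then $ET_k\le Ca^2b\,ET'_k$.*

The formula simplifies when the relaxation time is added. Let $\gamma$ be the spectral gap, that is, the minimum of $\mathcal E(g)/\mathrm{Var}_\pi g$ over non-constant $g$.

**Theorem 7.** *For every reversible sampler, every $B$ and every $1\le k\le|B|$,*
$$ET_k+1/\gamma\asymp\Theta_k(\gamma\pi).$$
*In particular, $ET_k\asymp\Theta_k(\gamma\pi)$ whenever $ET_k\ge1/\gamma$.*

**Remark 2.** For a reversible transition matrix and $\nu=\gamma\pi$, the matrix $\gamma G(x,y)\pi(y)$ equals $(1-\alpha)(I-\alpha P)^{-1}$ with $\alpha=1/(1+\gamma)$. This is a personalised PageRank matrix. Formula (8) below gives $\mathrm{cap}(B)=(1+\gamma)\rho\hat\theta$, where
$$\hat\theta=P\{X_1\le u,\dots,X_J\le u\mid X_0>u\}$$
and $J$ is independent of the chain with $P\{J\ge i\}=\alpha^i$. This $\hat\theta$ is the runs approximation of the extremal index, with a geometric run length. Since $ES_1=1/\mathrm{cap}(B)$ and $\gamma\le2$, the case $k=1$ of Theorem 7 reads $ET_1+1/\gamma\asymp1/(\hat\theta\rho)$. Thus $\Theta_k$ extends the classical expression to $k$ distinct nodes.

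The restarts are removed by the next lemma, which does not require reversibility. For a non-zero $f:V\to[0,1]$, let $N_k(f,t)$ be the mean number of independent $(f\pi/t)$-tours needed to find $k$ distinct nodes of $B$. Define $M_D(t)$ as in (6), with condition (5) replaced by $N_k(f,t)\ge D$.

**Lemma 8.** *For every integer $D\ge4$ there is a constant $C(D)$, depending only on $D$, such that for every sampler, every $B$ and every $k$, the function $M_D$ is non-increasing and*
$$\frac18\int_0^\infty M_D(t)\,dt\le ET_k\le C(D)\int_0^\infty M_D(t)\,dt .$$

## 4 Examples

### 4.1 Metropolis–Hastings chains and weighted random walks

Fix $\pi$ and a proposal matrix. Among acceptance rules that give a $\pi$-reversible chain, the Metropolis–Hastings rule maximises every off-diagonal transition probability (Peskun, 1973). By (7), it is optimal among these rules up to the factor $C$, simultaneously for all thresholds and all $k$.

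Next, consider random walks on one connected graph with edge weights $w\le w'\le\kappa w$. Theorem 6 applies in both directions with $a=b=\kappa$. Hence their values of $ET_k$ differ by a factor of at most $C\kappa^3$. The mixing time has no such stability (Ding and Peres, 2013).

### 4.2 Independent sampling and PageRank

Let $T_k^{\mathrm{ind}}$ refer to independent draws from $\pi$, which is a coupon collector problem.

**Proposition 9.** (i) *For an irreducible reversible transition matrix,*
$$ET_k^{\mathrm{ind}}/(2C)\le ET_k\le(C/\gamma)\,ET_k^{\mathrm{ind}} .$$
(ii) *Let $P(x,y)=\alpha P_0(x,y)+(1-\alpha)v(y)$, where $0<\alpha<1$, $P_0$ is any stochastic matrix and $v$ is a positive probability vector. Then*
$$ET_k\le\frac{2C}{1-\alpha}\,ET_k^{\mathrm{ind}} .$$

Part (ii) covers the PageRank sampler on any directed network, although this sampler is usually not reversible.

### 4.3 Limits of the comparison

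**Proposition 10.** (i) *Inequality (7) fails with $C=1$, even for two reversible samplers and $k=2$.*

(ii) *For every $n\ge2$ there are two reversible samplers with the same $\pi$, and a set $B$ of size $n$, with the following property. The first sampler hits each non-empty subset of $B$ sooner in mean, but its $ET_n$ is at least $\frac12\ln n$ times that of the second.*

(iii) *No universal constant works in (7) if $Y'$ is allowed to be non-reversible.*

By (ii), a ranking of samplers by mean first hitting times can be wrong by an unbounded factor when a list of nodes is wanted.

## 5 Conclusions

For a stationary reversible sampler on a finite network, the mean time to find $k$ distinct large nodes is given up to universal factors by Theorem 5. When this mean is at least the relaxation time, it is given by the single expression (4). A sampler with the same stationary distribution and a larger Dirichlet form is never slower by more than a universal factor, even if it is not reversible. The constants in the proofs are large, so the results identify orders of magnitude. The best constant in (7), which exceeds $1$, remains unknown.

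## 6 Appendix

### 6.1 Proof of Lemma 3

Write $\mathcal Lg(x)=\sum_yq(x,y)(g(x)-g(y))$. Stationarity alone gives $\sum\pi\,\mathcal Lg=0$ and $\mathcal E(g)=\sum\pi\,g\,\mathcal Lg$. Let $e(x)$ be the probability that the sampler started at $x$ visits $A$ before it is stopped. Then $e=1$ on $A$, and $\pi\mathcal Le+\nu e$ vanishes outside $A$. Therefore
$$\mathcal E_\nu(e)=\sum_{x\in A}(\pi\mathcal Le+\nu e)(x)=\sum_{x\in V}(\pi\mathcal Le+\nu e)(x)=\sum_{x\in V}\nu(x)e(x)=\mathrm{cap}(A).\tag{8}$$
For a reversible sampler, $e$ minimises $\mathcal E_\nu$ among functions equal to $1$ on $A$. Truncation at $1$ does not increase $\mathcal E_\nu$. Hence, in the reversible case,
$$\mathrm{cap}(A)=\min_{g\ge1\text{ on }A}\mathcal E_\nu(g)=\mathbf 1^{\mathsf T}G_A^{-1}\mathbf 1=\max_{\mu\in\mathbb R^A}\Big(2\sum_y\mu_y-\mu^{\mathsf T}G_A\mu\Big).\tag{9}$$
Part (i) follows from $\mathrm{cap}(A)=\mathcal E_\nu(e)\ge\mathcal E'_\nu(e)\ge\mathrm{cap}'(A)$.

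For (ii), let $\mu$ solve $(G_S+(j-1)\,\mathrm{diag}\,G_S)\mu=\mathbf 1$ and extend it by zero. Put $\Delta=(j-1)\sum_y\mu_y^2G(y,y)$. Then
$$\mathrm{cap}_j(S)=\sum_y\mu_y=\mu^{\mathsf T}G\mu+\Delta .$$
Inserting $j\mu\mathbf 1_A$ into the maximum in (9) and averaging over $A$ gives
$$E\,\mathrm{cap}(A)\ge2\sum_y\mu_y-\mu^{\mathsf T}G\mu-\Delta=\mathrm{cap}_j(S).$$

For the upper bound, put $g=G\mu$ and $w=\max_{y\in A}(j-1)|\mu_y|G(\cdot,y)$, with $w=0$ if $A$ is empty. Since $1-g(y)=(j-1)\mu_yG(y,y)$ on $S$, we have $g+w\ge1$ on $A$. The form $\mathcal E_\nu$ of a pointwise maximum is at most the sum of the individual forms, and $\mathcal E_\nu(G(\cdot,y))=G(y,y)$. Thus
$$E\,\mathcal E_\nu(w)\le\frac{(j-1)^2}{j}\sum_y\mu_y^2G(y,y)\le\Delta .$$
The minimum in (9) now gives $E\,\mathrm{cap}(A)\le2\mathcal E_\nu(g)+2E\,\mathcal E_\nu(w)\le2\,\mathrm{cap}_j(S)$. ∎

### 6.2 Proof of Lemma 4

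The extended chain has Dirichlet form $\tilde{\mathcal E}(g)=\mathcal E(g)+\sum_x\nu(x)(g(x)-g(\partial))^2$. Fix distinct $x,y\in V\cup\{\partial\}$, and let $e(z)$ be its probability of hitting $x$ before $y$ from $z$.

Starting from $x$, the local time at $x$ before hitting $y$ is exponential. Its rate is $\pi(x)\sum_zq(x,z)(1-e(z))$, with the rates of the extended chain. As in (8), this equals $c:=\tilde{\mathcal E}(e)$. Exchanging $x$ and $y$ replaces $e$ by $1-e$ and gives the same rate. By the Dirichlet principle for $Y'$,
$$c\ge\tilde{\mathcal E}'(e)\ge1/E(\varphi'_x-\varphi'_y)^2,\tag{10}$$
because $E(\varphi'_x-\varphi'_y)^2$ is the effective resistance between $x$ and $y$.

Let $\Lambda(a)$ be the local time at $y$ accumulated between the first visit to $x$ and the moment when the local time at $x$ reaches $a$. Then $\Lambda$ is a compound Poisson process of rate $c$ with exponential jumps of mean $1/c$. Hence, for $\eta>0$,
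$$\exp\big(\eta(a-\Lambda(a))-a\eta^2/(c+\eta)\big)$$
is a martingale in $a$. Doob's inequality with $\eta=cv/(2\sigma)$ yields
$$P\Big\{\sup_{a\le\sigma}(a-\Lambda(a))\ge v\Big\}\le e^{-cv^2/(4\sigma)} .$$

Put $\xi_x=\min\{\ell_x^\sigma,\sigma\}$ for $x\in V$, and $\xi_\partial=\sigma$. If $\xi_x-\xi_y\ge v>0$, then $\xi_y$ is not truncated, and $a-\Lambda(a)\ge v$ at $a=\xi_x\le\sigma$. By (10), the family $(\xi_x)_{x\in A\cup\{\partial\}}$ satisfies the assumption of Theorem 1(ii) with $\chi=2\sqrt\sigma\,\varphi'$. If $x\in A$ is missed, then $\xi_\partial-\xi_x=\sigma$. Markov's inequality completes the proof. ∎

### 6.3 Proof of Theorem 2

**Part (i).** Let $0<s<\Theta_k(\nu)$, so that $|F_s|-m(s)+h(s)<k$. Put $\sigma=s/200$.

By Theorem 1(i), the number of nodes of $F_s$ missed at clock time $s/2$ stochastically dominates $\#\{y\in F_s:\varphi_y\le-\sqrt s\}$. By symmetry of $\varphi$ and minimality in (2), it is at least $m(s)$ with probability at least $1/10$. The same is then true at the earlier time $\sigma$.

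Let $j=h(s)+1$, so that $s\,\mathrm{cap}_j(H_s)<2$ by (3). Let $\zeta$ be the number of nodes of $H_s$ found by time $\sigma$, and let $A$ be an independent $1/j$-thinning of $H_s$. Lemma 3(ii) gives
$$(1-e^{-1})P\{\zeta\ge j\}\le E\big[1-(1-1/j)^\zeta\big]=P\{A\text{ is hit by time }\sigma\}\le\sigma E\,\mathrm{cap}(A)\le\frac{4\sigma}{s}.$$
Hence $P\{\zeta>h(s)\}<1/20$. With probability at least $1/20$, at most $|F_s|-m(s)+h(s)<k$ nodes are found by time $\sigma$. Thus $ES_k(\nu)\ge s/4000$. Let $s\uparrow\Theta_k(\nu)$.

**Part (ii).** Here $F,H,m,h$ are computed from $Y'$ at a value $s$ with $|F|-m+h\ge k$, while the tours are those of $Y$. It suffices to find $h$ nodes of $H$ and all but $m$ nodes of $F$.

*Nodes of $H$.* Assume $h\ge1$, and suppose the set $Q\subset H$ found so far has fewer than $h$ elements. Let $A$ be a $1/h$-thinning of $H$. Capacity is subadditive, and $\mathrm{cap}'(\{y\})<1/s$ for $y\in H$. Lemma 3 and (3) give
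$$E\,\mathrm{cap}(A\setminus Q)\ge E\,\mathrm{cap}'(A\setminus Q)\ge\mathrm{cap}'_h(H)-\frac{|Q|}{hs}\ge\frac1s .$$
Let $\zeta$ be the number of nodes of $H\setminus Q$ visited by the next tour. The left-hand side equals $|\nu|E[1-(1-1/h)^\zeta]$. Therefore, given the past,
$$E\min\{\zeta/h,1\}\ge1/(s|\nu|).$$
The sum of $\min\{\zeta/h,1\}$ over all tours, up to and including the one that brings the count to at least $h$, is at most $2$. So the mean number of these tours is at most $2s|\nu|$, and the mean clock time is at most $2s$.

*Nodes of $F$.* Let $A$ be a $p$-thinning of $F$, where $p=1/(10(m+1))$. By (2),
$$P\{\varphi'_y>\sqrt s\text{ for some }y\in A\}\le\tfrac1{10}+pm\le\tfrac15 .$$
By Markov's inequality, with probability at least $3/5$ the set $A$ is such that $\max_{A\cup\{\partial\}}\varphi'$ has a median at most $\sqrt s$. All variances on $F$ are at most $s$. For such $A$, Gaussian concentration gives
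$$E\max_{A\cup\{\partial\}}\varphi'\le\sqrt s+\sqrt{\pi s/2}\le3\sqrt s .$$
By Lemma 4, such a set is covered by time $\sigma=(36L)^2s$ with probability at least $5/6$.

Let $M$ be the number of nodes of $F$ missed at time $\sigma$. We have shown that $E(1-p)^M=P\{A\text{ is covered}\}\ge1/2$. Consequently,
$$P\{M\le20(m+1)\}\ge\tfrac12-e^{-2}>\tfrac13 .$$
Each $y\in F$ has $\mathrm{cap}(\{y\})\ge1/s$, so it is missed during a further clock time $4s$ with probability at most $e^{-4}$. Given $M\le20(m+1)$, the probability that at least $m+1$ nodes then remain is at most $20e^{-4}<1/2$.

Thus the tours of any clock interval of length $\sigma+4s$ miss at most $m$ nodes of $F$ with probability at least $1/6$. Disjoint intervals are independent. Combining the bounds for $H$ and $F$,
$$ES_k(\nu)\le2s+6(\sigma+4s)=C_1s,\qquad C_1=26+6(36L)^2 .$$
Take the infimum over $s$. ∎

### 6.4 Proof of Lemma 8

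For fixed $f$, increasing $t$ lengthens the tours without changing their starting distribution. So $N_k(f,t)$ and $M_D(t)$ are non-increasing in $t$. Write
$$I=\int_0^\infty M_D(t)\,dt,\qquad p_i(t)=P\{T_i>t\}.$$
All the means $ET_i=\int_0^\infty p_i(t)\,dt$ are finite.

**Lower bound.** Suppose $N_k(f,t)\ge4$. A single tour then finds $k$ large nodes with probability at most $1/4$. It is stopped before time $t/4$ with probability at most $1/4$, because the stopping rate is at most $1/t$. Hence
$$\sum_x\pi(x)f(x)P_x\{T_k>t/4\}\ge\pi(f)/2 .$$
Summing over a family with $\sum_i a_if_i\le1$ gives $p_k(t/4)\ge M_D(t)/2$. Integration gives $I\le8ET_k$.

**Upper bound.** Put $j=\lceil k/(2D)\rceil$. Step 1 bounds $ET_j$. Steps 2 and 3 pass from $j$ to $k$.

*Step 1: $ET_j\le C_0(D)\,I$.* Let $\delta=1/(8D)$ and
$$U_t=\{x:P_x\{T_j>t\}\ge1-\delta\},\qquad\beta(t)=\pi(U_t).$$
Choose an integer $r\ge2$ with $r(1-\delta)^{r-1}\le1/2$. On $\{T_j>rt\}$, each of the first $r$ intervals of length $t$ contains fewer than $j$ large nodes. Distinguish whether one of $Y_t,\dots,Y_{(r-1)t}$ lies in $U_t$. The Markov property gives
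$$p_j(rt)\le(1-\delta)^{r-1}p_j(t)+r\beta(t).$$
Integrating and rearranging,
$$ET_j\le2r^2\int_0^\infty\beta(t)\,dt.\tag{11}$$

Fix $t$ with $U=U_t$ non-empty. If $U$ is visited during $[0,t/2]$, then with conditional probability at least $1-\delta\ge1/2$ the interval $[t/2,t]$ contains fewer than $j$ large nodes. By stationarity,
$$P\{U\text{ is visited during }[0,t]\}\le4p_j(t/2).\tag{12}$$
Let $K=32r^2/\delta$ and $O(s)=(K/t)\int_0^s\mathbf 1_U(Y_v)\,dv$. Pathwise,
$$1-e^{-O(t)}=\frac Kt\int_0^t\mathbf 1_U(Y_s)\,e^{-(O(t)-O(s))}\,ds .$$
By stationarity, the integrand has mean $E[\mathbf 1_U(Y_0)e^{-O(t-s)}]\ge E[\mathbf 1_U(Y_0)e^{-O(t)}]$. The left-hand side vanishes unless $U$ is visited. So (12) yields
$$E[\mathbf 1_U(Y_0)e^{-O(t)}]\le4p_j(t/2)/K.\tag{13}$$

Consider tours with $f=\mathbf 1_U$ at scale $t/K$. The left-hand side of (13), divided by $\beta(t)$, is the probability that such a tour lasts longer than $t$.

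Suppose $\beta(t)\ge4p_j(t/2)/(\delta K)$. Then this probability is at most $\delta$. Since a tour starts in $U$, it finds $j$ large nodes with probability at most $2\delta$. With probability at least $1/2$, therefore, $2D$ tours together find at most $2D(j-1)<k$ nodes. Hence $N_k(\mathbf 1_U,t/K)\ge D$, and $\beta(t)\le M_D(t/K)$. In all cases,
$$\beta(t)\le M_D(t/K)+4p_j(t/2)/(\delta K).$$
Substitution into (11) gives $ET_j\le2r^2KI+ET_j/2$. This proves Step 1 with $C_0(D)=4r^2K$.

*Step 2: nodes that are revisited many times.* Fix $t$, and let $\tau$ be an independent exponential time with mean $t$. Write $\ell_z(s)$ for the local time of the sampler at $z$ up to time $s$. Put
$$\Gamma(x,z)=E_x\ell_z(\tau),\qquad g_y=\Gamma(y,y),\qquad\lambda_y=E_y\ell_y(T_k).$$
Call $y\in B$ a *trap* if $\lambda_y\ge2Dg_y$. We claim that
$$E(\text{number of distinct traps visited during }[0,t])\le2ek\,M_D(t).\tag{14}$$

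Stars refer to the time-reversed sampler, for which $\Gamma^*(x,z)=\Gamma(z,x)$. Define
$$f_y(x)=\Gamma(y,x)/g_y=P_x^*\{y\text{ is visited before }\tau\}\in[0,1].$$
Since $\sum_x\Gamma(y,x)\pi(x)=t=\sum_x\pi(x)\Gamma(x,y)$, we have
$$\pi(f_y)=t/g_y=P\{y\text{ is visited before }\tau\}.\tag{15}$$
Moreover, under $P_y$ the position $Y_\tau$ has distribution $f_y\pi/\pi(f_y)$.

The sampler started at $y$ can thus be built from independent cycles of three parts:

- a run of independent exponential duration with mean $t$;
- an $(f_y\pi/t)$-tour, starting where that run ends;
- a run until $y$ is reached, which is empty if the tour ends at $y$.

By (1) and (15), the mean local times at $y$ of these parts are $g_y$, $g_y$ and $0$. Once the tours alone have found $k$ large nodes, $T_k$ has occurred. Wald's identity gives $\lambda_y\le2g_yN_k(f_y,t)$. Hence
$$N_k(f_y,t)\ge D\qquad\text{for every trap }y.\tag{16}$$

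We next bound the overlap of the functions $f_y$. The excursions from $y$, indexed by the local time at $y$, form a Poisson process. Reversing each excursion gives the corresponding process for the reversed sampler and preserves the visited sets. Therefore $\lambda_y^*=\lambda_y$.

Use cycles of the reversed sampler with only the first and third parts. Each has mean local time $g_y$ at $y$. The number of cycles until a first part finds $k$ large nodes is geometric, so Wald's identity gives $\lambda_y^*\le g_y/P_y^*\{T_k\le\tau\}$. Thus $P_y^*\{T_k\le\tau\}\le1/2$ for every trap $y$.

Let $\zeta$ be the number of distinct traps visited before $\tau$ by the reversed sampler. When it discovers its $(ik+1)$th trap, it stands at a trap. It then finds $k$ further traps before $\tau$ with probability at most $1/2$, by the strong Markov property and the lack of memory of $\tau$. Hence $P_x^*\{\zeta>ik\}\le2^{-i}$ for all $i\ge0$, and
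$$\sum_{y\text{ trap}}f_y(x)=E_x^*\zeta\le2k,\qquad x\in V.$$
By (16), the functions $f_y$ with weights $1/(2k)$ are admissible for $M_D(t)$. Therefore $\sum_{y\text{ trap}}\pi(f_y)\le2kM_D(t)$. Since $P\{\tau>t\}=e^{-1}$, (15) implies (14).

*Step 3: counting visits.* Let $y\in B$ not be a trap, and put $l=E_y\ell_y(t)$. From any starting node, the mean local time at $y$ during a time $t$ is at most $l$. So $g_y\le l\sum_{i\ge0}e^{-i}\le2l$, and $\lambda_y\le4Dl$.

Start at $y$, put $s_0=0$, and let $s_{i+1}$ be the first time at or after $s_i+t$ at which the sampler is at $y$. The resulting cycles are independent, each with mean local time $l$ at $y$. For $n=\min\{i:s_i\ge T_k\}$, Wald's identity gives
$$l\,E_yn=E_y\ell_y(s_n)\le E_y\ell_y(T_k+t)\le\lambda_y+l\le(4D+1)l .$$
All visits to $y$ before $T_k$ lie in the intervals $[s_i,s_i+t)$ with $i<n$. Hence, for any partition of time into half-open blocks of length $t$, these visits meet at most $2(4D+1)$ blocks on average.

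Return to the stationary start. Let $R=16D(4D+1)$, and consider the $R$ blocks $[it,(i+1)t)$ with $R\le i<2R$. For a non-trap $y\in B$, let $t_y$ be the first time at or after $Rt$ at which the sampler is at $y$. Fewer than $k$ large nodes are visited before $T_k$, so
$$\sum_yP\{t_y<T_k\}\le k\,p_k(Rt).$$
The time $T_k$ is no later than the time at which $k$ distinct large nodes have been seen from $t_y$ onwards. Apply the preceding bound at $t_y$, using the strong Markov property. It shows that
$$E\big[\#\{(y,\text{block}):y\text{ is a non-trap of }B\text{ visited in the block}\};\ T_k>2Rt\big]\le2(4D+1)k\,p_k(Rt).\tag{17}$$

Every block satisfies
$$1\le\mathbf 1\{\text{it contains fewer than }j\text{ large nodes}\}+\frac{\text{number of distinct large nodes in it}}{j}.$$
Multiply by $\mathbf 1\{T_k>2Rt\}$, sum over the $R$ blocks and take expectations. Using stationarity, (14), (17) and $k/j\le2D$, we obtain
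$$p_k(2Rt)\le p_j(t)+4eD\,M_D(t)+\frac{4D(4D+1)}{R}\,p_k(Rt).$$
The last coefficient equals $1/4$. Integration over $t$ gives
$$\frac{ET_k}{2R}\le ET_j+4eD\,I+\frac{ET_k}{4R}.$$
By Step 1, $ET_k\le4R\,(C_0(D)+4eD)\,I$. ∎

### 6.5 Proof of Theorems 5 and 6

Let $Y$ dominate $Y'$, and put $D=\lceil16000\,C_1\rceil$. For $\nu=f\pi/t$ we have $N_k(f,t)=|\nu|\,ES_k(\nu)$. By Theorem 2,
$$N_k(f,t)\ge D\ \Longrightarrow\ |\nu|\,\Theta'_k(\nu)\ge16000\ \Longrightarrow\ N'_k(f,t)\ge4 .$$
Therefore $M_D\le W'_k\le M'_4$. Every non-increasing function $M\ge0$ satisfies $\int_0^\infty M\le\sum_i2^iM(2^i)\le2\int_0^\infty M$. Lemma 8, applied to both samplers, gives
$$\frac{ET_k}{C(D)}\le\sum_{i\in\mathbb Z}2^iW'_k(2^i)\le16\,ET'_k .$$
This proves (7). Taking $Y=Y'$ proves Theorem 5.

For the general statement of Theorem 6, let $\hat Y$ have rates $b\,\pi(x)q(x,y)/\pi'(x)$. Its stationary distribution is $\pi'$ and its Dirichlet form is $b\,\mathcal E$, so it dominates $Y'$. The samplers $Y$ and $\hat Y$ have the same jump chain. The mean holding times of $Y$ are at most $ab$ times those of $\hat Y$. Thus $E_xT_k\le ab\,E_x\hat T_k$ for all $x$. Averaging with $\pi\le a\pi'$ and applying (7) to $\hat Y$ completes the proof. ∎

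### 6.6 Proof of Theorem 7

Let $Y^\circ$ have rates $q(x,y)+\gamma\pi(y)$. It is reversible with respect to $\pi$, and its Dirichlet form $\mathcal E+\gamma\mathrm{Var}_\pi$ lies between $\mathcal E$ and $2\mathcal E$. Theorem 6 gives $ET_k^\circ\asymp ET_k$.

The stationary sampler $Y^\circ$ is a concatenation of independent $\gamma\pi$-tours, each of mean duration $1/\gamma$. Consider the end of the tour in which the $k$th large node is found. By Wald's identity, its mean is $N_k(1,1/\gamma)/\gamma=ES_k(\gamma\pi)$. By lack of memory, it is also $ET_k^\circ+1/\gamma$. Theorem 2 completes the proof. ∎

### 6.7 Proof of Proposition 9

Independent sampling is reversible, with Dirichlet form $\mathrm{Var}_\pi$. Part (i) follows from $\gamma\mathrm{Var}_\pi\le\mathcal E\le2\mathrm{Var}_\pi$ and Theorem 6.

In (ii), stationarity gives $\alpha\,\pi P_0\le\pi$. By Jensen's inequality, $\|P_0g\|^2\le\|g\|^2/\alpha$ in $L^2(\pi)$. If $\pi(g)=0$, then
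$$\langle g,Pg\rangle=\alpha\langle g,P_0g\rangle\le\sqrt\alpha\,\|g\|^2 .$$
Hence $\mathcal E\ge(1-\sqrt\alpha)\mathrm{Var}_\pi\ge\frac12(1-\alpha)\mathrm{Var}_\pi$, and Theorem 6 applies. ∎

### 6.8 Proof of Proposition 10

In (i) and (ii) we specify symmetric conductances $c(x,y)=\pi(x)q(x,y)$. Every node except one, denoted $o$, has stationary mass $\varepsilon$. The jump chain does not depend on $\varepsilon$. As $\varepsilon\to0$, the sampler therefore starts at $o$ with probability tending to one, and the mean time spent elsewhere before $T_k$ tends to zero.

(i) Take nodes $o,w,z,z',y_1,\dots,y_n$, let $B=\{z,z',y_1,\dots,y_n\}$, and give $Y'$ the conductances
$$c(o,y_i)=c(y_i,w)=1/n,\qquad c(o,z)=10,\qquad c(z,z')=n .$$
Let $Y$ have the additional conductance $c(o,w)=n$, so that $Y$ dominates $Y'$. Let $\varepsilon\to0$ and then $n\to\infty$.

For both samplers, excursions from $o$ through $z$ occur at rate $10$ and, in the limit, find both $z$ and $z'$. For $Y'$, excursions to the nodes $y_i$ occur at rate $1$. Half of them find exactly one node, and the others find at least two. For $Y$, such excursions occur at rate $2$, and each finds exactly one node. After one node $y_i$ has been found, the next excursion that meets $B$ finds a new node with probability tending to one. Hence
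$$ET'_2\to\frac1{11}+\frac1{22}\cdot\frac1{11}=\frac{23}{242},\qquad ET_2\to\frac1{12}+\frac2{12}\cdot\frac1{12}=\frac7{72}>\frac{23}{242}.$$

(ii) Take $V=\{o\}\cup B$ with $B=\{y_1,\dots,y_n\}$. Give the first sampler $c(o,y_i)=2$ for all $i$. Give the second $c(o,y_1)=1$ and $c(y_1,y_i)=\kappa$ for $i\ge2$. Let $\varepsilon\to0$ and then $\kappa\to\infty$. The mean hitting times of a non-empty $A\subset B$ tend to $1/(2|A|)$ and $1$, respectively. The values of $ET_n$ tend to $\frac12\sum_{i\le n}1/i>\frac12\ln n$ and $1$.

(iii) On a cycle of length $n\ge3$ with $B=V$, let $Y'$ move clockwise at rate $1$, and let $Y$ move in each direction at rate $1/2$. They have the same stationary distribution and Dirichlet form. However, $ET'_k=k-1$ and $ET_k=k(k-1)/2$. ∎
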